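# On the critical points of the Vector Quantization algorithm for high-dimensional Gaussian examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let the examples be standard Gaussian in $\mathbb R^d$, and let the number $n$ of prototypes satisfy $n_0\le n\le d+1$, where $n_0$ is an absolute constant. We prove that the distortion has a single local minimum up to orthogonal transformations, namely a centered regular simplex. This simplex is the only critical point with affinely independent components, and every other critical point has a direction of negative curvature. Consequently the batch algorithm (Lloyd's algorithm) converges to an optimal quantizer from every affinely independent initial value. The proof combines a concavity property in the mutual distances of the prototypes with a semi-convexity property in the masses of their cells.

---

The Competitive Learning Vector Quantization algorithm and its batch version, Lloyd's algorithm, are descent methods for the *distortion*

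$$E_n^\mu(x):=\int_{\mathbb R^d}\min_{1\le i\le n}|x_i-\xi|^2\,\mu(d\xi),\qquad x=(x_1,\dots,x_n)\in(\mathbb R^d)^n,$$

where $\mu$ is the distribution of the examples. A *critical point* is an $n$-tuple with distinct components at which $\nabla E_n^\mu=0$. Equivalently, each $x_i$ is the centroid of its Voronoi cell. Whether a descent method finds an optimal quantizer depends on the whole set of critical points.

When $d=1$ and $\mu$ has a ln-concave density, there is only one ordered critical point (Trushkin [21], Kieffer [10]). Lamberton and Pagès [12] derived this from the Mountain pass Lemma. They also observed that no such statement can be expected when $d\ge2$, because product grids are critical. Since stochastic algorithms avoid unstable equilibria [1], what matters is that there be a single *local minimum*. Their paper ends by noting that they know of no natural assumption on the density which ensures this.

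In higher dimension, parasitic local minima do occur. They exist for well separated mixtures [18], and they were found numerically for Gaussian examples in dimensions 2 and 3 [8]. For the standard Gaussian distribution and $n=d+1$, Tarpey [20] conjectured that the global minimum is a regular simplex. Gou and Long [7] report a proof for $n=3$, and they certify by computer that the 16-point simplex is a local minimum. Mulgund's theorem [15] gives its optimality among prototypes of equal norm. None of these results excludes other local minima.

It is shown below that there are no others when $n$ is large and $d\ge n-1$. This provides a natural multidimensional setting with the property asked for in [12]: saddle points abound, but the local minimum is unique.

## 1 The main result

Let $\gamma=\mathcal N(0;I_d)$, let $\omega$ be $\gamma$-distributed, and write $E_n:=E_n^\gamma$. Let $\zeta,\zeta_1,\zeta_2,\dots$ be independent $\mathcal N(0;1)$ variables, with density $\varphi$, distribution function $\Phi$ and tail $\bar\Phi$. Denote by $F_n$ the set of affinely independent $n$-tuples.

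**Theorem 1** *There is an absolute constant $n_0$ such that the following holds whenever $n_0\le n\le d+1$.*

*(a) Up to orthogonal transformations, $E_n$ has exactly one critical point $x^*$ in $F_n$. It is the regular simplex centered at $0$ with edge length $\sqrt2\,\frac n{n-1}\,\mathbb E\max_{i\le n}\zeta_i$.*

*(b) For every critical point $x\notin F_n$ there are $u\in(\mathbb R^d)^n$ and $c>0$ such that $E_n(x+tu)=E_n(x)-ct^2+o(t^2)$.*

*In particular, every local minimum of $E_n$ is a global minimum and is an orthogonal image of $x^*$.*

The proof lets the masses of the cells vary independently of the prototypes. For an $n$-tuple $x$ in any Euclidean space, *offsets* $\psi\in\mathbb R^n$ and a probability vector $q$, set

$$M(\xi):=\max_i\{(x_i|\xi)+\psi_i\},\qquad \Psi(x,\psi):=\mathbb E\,M(\omega),\qquad \Gamma(x,q):=\inf_{\psi}\{\Psi(x,\psi)-q\cdot\psi\}.$$

The functions $\Psi$ and $\Gamma$ depend on $x$ only through the distances $\delta_{ij}:=|x_i-x_j|$, and they do so continuously. The arrays $D:=(\delta_{ij}^2)_{i<j}$ form a closed convex cone, whose interior corresponds to affinely independent tuples.

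Assume that the $x_i$ are distinct. Let $V_i$ be the cell on which the index $i$ achieves the maximum $M$. Let $w_{ij}$ be the Gaussian surface measure of the face $V_i\cap V_j$ divided by $\delta_{ij}$, and put

$$L(h):=\sum_{i<j}w_{ij}(h_i-h_j)^2 .$$

Two cases will be used: $x\in F_n$ with arbitrary offsets, and the *Voronoi case* $\psi_i=-|x_i|^2/2$, in which $E_n=d-2\Psi$. In both cases, the hyperplanes carrying $V_i\cap V_j$ and $V_i\cap V_k$ differ when $j\ne k$. Hence the $w_{ij}$ are continuous at $(x,\psi)$, and the divergence theorem gives

$$\int_{V_i}\xi\,\gamma(d\xi)=\sum_{j\ne i}w_{ij}(x_i-x_j). \tag{1}$$

If $x\in F_n$, the differences $(x_i-x_n|\omega)$, $i<n$, form a nondegenerate Gaussian vector. So $\Psi$ is smooth in $(D,\psi)$ and all the $w_{ij}$ are positive. The left side of (1) is $\nabla_{x_i}\Psi$, whence

$$\frac{\partial\Psi}{\partial D_{ij}}=\frac{w_{ij}}2 .\qquad\text{Moreover}\qquad \frac{\partial\Psi}{\partial\psi_i}=\gamma(V_i),\qquad \nabla^2_\psi\Psi=L. \tag{2}$$

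If in addition $q$ is positive, the infimum defining $\Gamma$ is attained, because $\Psi\ge\max_i\psi_i$. The minimizing offsets are unique up to a constant, and they are those for which $\gamma(V_i)=q_i$. Thus $\Gamma$ is smooth and, with these offsets,

$$\Gamma=\sum_{i<j}w_{ij}D_{ij},\qquad \frac{\partial\Gamma}{\partial D_{ij}}=\frac{w_{ij}}2,\qquad \nabla_q\Gamma=-\psi . \tag{3}$$

Finally let $\mathbf e=(e_1,\dots,e_n)$ be the canonical basis of $\mathbb R^n$, which is a regular simplex. Write $w_{ij}^*(q)$ for its coefficients $w_{ij}$ when the cells have masses $q$.

**Theorem 2** *Let $n\ge2$.*

*(a) For every positive probability vector $q$, the function $\Gamma(x,q)$ is concave in $D$.*

*(b) For such $q$ and every $x$, one has $\Gamma(x,q)\le\sqrt2\sum_{i<j}w^*_{ij}(q)\,|x_i-x_j|$.*

*(c) Let the $x_i$ be distinct with $|x_i|\le R$, and let the cells of $(x,\psi)$ have positive masses $p_i$. Then, for every probability vector $q$,*

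$$\Gamma(x,q)\ge\Psi(x,\psi)-q\cdot\psi-2R\,K(q|p),\qquad\text{where } K(q|p):=\sum_iq_i\ln\frac{q_i}{p_i}.$$

This tool is proved in Section 2. Parts (a) and (b) are forms of a known phenomenon, and no novelty is claimed for them. Concavity in the covariance is established for Gaussian free energies with a transitive symmetry in [3, Proposition 5.5]. The second variation involved is that of flat Gaussian partitions [13, 14]. Part (c) rests on a variance inequality of the kind used in the stability theory of optimal transport [4].

Concavity only concerns fixed masses. The main task is to show that a local minimum cannot have unequal ones, and this occupies Steps 2 to 5.

**Proof of theorem 1:** A local minimum has distinct components, because moving a repeated component to a new position strictly lowers $E_n$. It is therefore a critical point.

Fix a critical point $x$, with Voronoi offsets $\psi$ and cell masses $p_i>0$. Put

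$$g:=\sum_ip_i|x_i|^2,\qquad R:=\max_i|x_i|,\qquad G(y,q):=2\Gamma(y,q)-\sum_{i<j}q_iq_j|y_i-y_j|^2 .$$

Note that $G(y,q)\ge2\Gamma(y,q)-\sum_iq_i|y_i|^2$. The centroid condition gives $\sum_i p_ix_i=0$ and $\Psi(x,\psi)=g/2$. Since $p$ is the gradient of the convex function $\Psi(x,\cdot)$ at $\psi$, we also have $\Gamma(x,p)=\Psi(x,\psi)-p\cdot\psi=g$. Hence $G(x,p)=g$. Theorem 2(c) reads

$$2\Gamma(x,q)-\sum_iq_i|x_i|^2\ \ge\ g-4R\,K(q|p)\qquad\text{for every }q. \tag{4}$$

**Step 1 (stable critical points):** This step follows a classical pattern from low-rank optimization [9]. By (1),

$$\sum_{j\neq i}(w_{ij}-p_ip_j)(x_i-x_j)=0\quad\text{for all } i,\qquad\text{hence}\qquad\sum_{i<j}(w_{ij}-p_ip_j)D_{ij}=0. \tag{5}$$

Call $x$ *stable* if

$$L(h)\le\operatorname{Var}_p(h):=\sum_{i<j}p_ip_j(h_i-h_j)^2\qquad\text{for all }h\in\mathbb R^n .$$

If $x\in F_n$, then (5) forces $w_{ij}=p_ip_j$, so $x$ is stable.

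Suppose that $x$ is not stable. Being centered and affinely dependent, the $x_i$ span a space of dimension at most $n-2<d$. Take a unit vector $e$ orthogonal to this space, and take $h$ with $p\cdot h=0$ and $L(h)>\sum_i p_ih_i^2$. Along the path $x_i(t):=x_i+th_ie$, formula (1) gives

$$\frac d{dt}E_n(x(t))=2t\Big(\sum_ip_i(t)h_i^2-\sum_{i<j}w_{ij}(t)(h_i-h_j)^2\Big).$$

By continuity the bracket has a negative limit at $t=0$. So the expansion in (b) holds at $x$.

It remains to prove that a stable critical point is the simplex $x^*$. **From now on $x$ is stable.** We first claim that

$$G(y,p)\le g\qquad\text{for every $n$-tuple $y$, in any dimension.} \tag{6}$$

By continuity we may take $y$ affinely independent, with squared distances $D'$. For $0<t\le 1$ the tuple $x^t:=(\sqrt{1-t}\,x_i,\sqrt t\,y_i)_i$ is affinely independent, and its squared distances are $(1-t)D+tD'$. We have $\Gamma(x^t,p)\le\Psi(x^t,\psi)-p\cdot\psi$, with equality at $t=0$.

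By (2) and the continuity of the $w_{ij}$, the right side has derivative $\frac12\sum_{i<j} w_{ij}(D'_{ij}-D_{ij})$ at $0^+$. The left side is concave in $t$ by Theorem 2(a). Therefore

$$G(y,p)-G(x,p)\le\sum_{i<j}(w_{ij}-p_ip_j)(D'_{ij}-D_{ij}).$$

This is nonpositive, by (5) and by stability applied to each coordinate of $y$. So (6) holds.

In what follows $r:=\sqrt{2\ln n}$, the letters $c,C$ denote positive absolute constants, and $n$ is large.

**Step 2 (no cell is very light):** Set $r_i:=\sqrt{2\ln(1/p_i)}$. Define $s_i$ by $\bar\Phi(s_i)=p_i$, and let $m_i:=\mathbb E[\zeta\mid\zeta>s_i]$. Among sets of given mass, half-spaces have the farthest centroid. With the usual tail estimates, this gives

$$|x_i|\le m_i,\qquad r_i-C\le m_i\le r_i,\qquad g\le\sum_ip_ir_i^2\le r^2 .$$

Fix $i$ and move the $i$-th prototype into a new dimension: set $y_i:=(0,m_i)$ and $y_j:=(x_j,0)$ for $j\ne i$. Let $q_i:=0$ and $q_j:=p_j/(1-p_i)$ for $j\neq i$. Selecting the index $i$ exactly when the new coordinate exceeds $s_i$, we get, for all offsets $\psi'$,

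$$\Psi(y,\psi')\ge p_i(m_i^2+\psi'_i)+(1-p_i)\,\mathbb E\max_{j\ne i}\{(x_j|\omega)+\psi'_j\}.$$

The last expectation is at least $\Gamma(x,q)+q\cdot\psi'$, as one sees by sending the $i$-th offset to $-\infty$ in the definition of $\Gamma$. Hence $\Gamma(y,p)\ge p_im_i^2+(1-p_i)\Gamma(x,q)$.

Now $(1-p_i)K(q|p)=-(1-p_i)\ln(1-p_i)\le p_i$. So (6) and (4) give

$$g\ge G(y,p)\ge p_im_i^2+(1-p_i)g-4Rp_i,\qquad\text{that is,}\qquad m_i^2\le g+4R .$$

It follows that $R^2\le r^2+4R$, so $R\le r+4$. The lightest cell has $r_i\ge r$. Altogether,

$$R\le r+4,\qquad \max_ir_i\le r+C,\qquad g\ge r^2-Cr. \tag{7}$$

**Step 3 (no cell is very heavy):** We use Ehrhard's inequality in the manner of [16]. It states that $\Phi^{-1}\circ\gamma$ is concave under Minkowski combinations of convex sets [5]. Applied to the sublevel sets of the convex function $M$, it shows that $M(\omega)$ has the law of $\chi(\zeta)$ for some convex nondecreasing $\chi$. Choose $\sigma\ge0$ such that $\chi(z)\ge\chi(0)+\sigma z$ for all $z$.

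The function $M$ is $R$-Lipschitz, so $M(\omega)$ has variance at most $R^2$. Its median $\chi(0)$ is then within $R$ of its mean $g/2$. By (7), $\chi(0)\ge r^2/2-Cr$. On the other hand,

$$e^{\chi(0)+\sigma^2/2}\le\mathbb E\,e^{M(\omega)}\le\sum_i\mathbb E\,e^{(x_i|\omega)-|x_i|^2/2}=n=e^{r^2/2}.$$

Thus $\sigma\le C\sqrt r$. Since $x_i$ is the centroid of $V_i$,

$$\tfrac12|x_i|^2=\mathbb E[M(\omega)\mid\omega\in V_i]\ge\mathbb E[\chi(\zeta)\mid\zeta<-s_i]\ge\chi(0)-\sigma m_i\ge\tfrac12r^2-Cr^{3/2}.$$

As $r_i\ge|x_i|$, we conclude with (7) that

$$|r_i-r|\le C\sqrt r\qquad\text{for all }i. \tag{8}$$

**Step 4 (the regular simplex with offsets):** Consider the tuple $\mathbf e$ with offsets $a\in\mathbb R^n$. Let $H(t):=\prod_i\Phi(t-a_i)$ be the distribution function of $\max_i(\zeta_i+a_i)$, and let $t_0$ be its median. Put $\eta:=\varphi/\Phi$ and, for real $\alpha,\beta$,

$$\pi(\alpha):=\int H(t)\,\eta(t-\alpha)\,dt,\qquad \kappa(\alpha,\beta):=\frac{\int H(t)\,\eta(t-\alpha)\,\eta(t-\beta)\,dt}{\pi(\alpha)\,\pi(\beta)} .$$

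The cell masses are $q_i(a)=\pi(a_i)$. By (2), the coefficients are

$$w^*_{ij}=-\frac{\partial q_i}{\partial a_j}=q_iq_j\,\kappa(a_i,a_j).$$

*(i) If $q(a)=p$, then $\max_i a_i-\min_i a_i\le C\sqrt r$.*

Indeed $p_i\ge\frac12\bar\Phi(t_0-a_i)$, so (8) gives $t_0-a_i\ge r-C\sqrt r$ for all $i$. We also have $\sum_i\bar\Phi(t_0-a_i)\ge\frac12$ and $\bar\Phi(s-1)\ge e^{s-1/2}\bar\Phi(s)$. Hence

$$H(t_0-1)\le\exp\Big(-\sum_j\bar\Phi(t_0-1-a_j)\Big)\le\exp\big(-\tfrac12e^{r/2}\big)\le\tfrac12p_i .$$

Since $p_i\le H(t_0-1)+\bar\Phi(t_0-1-a_i)$, it follows from (8) that $t_0-a_i\le r+C\sqrt r$. This proves (i).

*(ii) Fix $C_1>0$, and let $\alpha$, $\beta$ and all the $a_i$ lie in $[-C_1\sqrt r,C_1\sqrt r]$. Then, for $n$ large in terms of $C_1$,*

$$\tfrac12r\le\kappa\le2r,\qquad|\partial_\alpha\kappa|+|\partial_\beta\kappa|\le C,\qquad0<\pi'\le2r\,\pi. \tag{9}$$

Here $H$ is held fixed in the derivatives. Let $\lambda(s):=-\eta'(s)/\eta(s)=s+\eta(s)>0$. Then $\lambda'(s)=\operatorname{Var}(\zeta\mid\zeta<s)\in(0,1)$. So $\eta$ is ln-concave, as is $H$.

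The median of $\max_i\zeta_i$ is $r+O(1)$. Therefore $t_0-\alpha$, $t_0-\beta$ and all the $t_0-a_i$ equal $r+O(\sqrt r)$. As $s\to\infty$ we have $\eta(s)\sim\varphi(s)$ and $-\ln\Phi(s)\sim\varphi(s)/s$. Consequently, as $n\to\infty$,

$$\frac{\eta(t_0+z/r-\alpha)}{\eta(t_0-\alpha)}\to e^{-z},\qquad H(t_0+z/r)\to2^{-e^{-z}},$$

locally uniformly in $z$ and uniformly in the parameters.

Write the two integrands in the variable $z$, and divide them by $\eta(t_0-\alpha)$ and by $\eta(t_0-\alpha)\eta(t_0-\beta)$ respectively. They converge to $2^{-e^{-z}}e^{-z}$ and $2^{-e^{-z}}e^{-2z}$. Being ln-concave, they are then bounded by $Ce^{-c|z|}$ for large $n$. The two limits have integrals $1/\ln2$ and $1/(\ln2)^2$. Hence $\kappa/r\to1$ uniformly.

Let $S_1$ and $S_2$ have densities proportional to the two integrands in the variable $t$. The same domination gives $\mathbb E|S_1-t_0|+\mathbb E|S_2-t_0|\le C/r$. Now

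$$\frac{\pi'(\alpha)}{\pi(\alpha)}=\mathbb E\,\lambda(S_1-\alpha),\qquad\partial_\alpha\ln\kappa=\mathbb E\,\lambda(S_2-\alpha)-\mathbb E\,\lambda(S_1-\alpha).$$

Since $\lambda$ is 1-Lipschitz, the first quantity is $r+O(\sqrt r)$ and the second is $O(1/r)$. This proves (9).

**Step 5 (all the masses are equal):** The idea is to make the masses slightly *more* unequal. By (4), $G(x,\cdot)$ loses only a second-order amount. The regular simplex loses a first-order amount, and by Theorem 2(b) it is almost optimal for the new masses. These facts will contradict (6).

Choose $a$ with $q(a)=p$ and $\sum_ip_ia_i=0$. By Step 4(i), $|a_i|\le C\sqrt r$. Put

$$v:=\sum_ip_ia_i^2=\sum_{i<j}p_ip_j(a_i-a_j)^2,\qquad\tau:=r^{-3/2},\qquad q^s:=q\big((1+s)a\big)\quad(0\le s\le\tau).$$

The estimates (9) hold along this path. By (2),

$$\dot q_i^s=\sum_{j\ne i}w_{ij}^*(q^s)(a_i-a_j),\qquad\text{where}\qquad \tfrac12r\le\frac{w^*_{ij}(q^s)}{q_i^sq_j^s}\le2r .$$

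So $|\dot q_i^s|\le Cr^{3/2}q_i^s$, and therefore $c\,p_i\le q_i^s\le C\,p_i$ on $[0,\tau]$.

Set $q:=q^\tau$. Let $\kappa$ be the function attached to the offsets $(1+\tau)a$, and put

$$\kappa_{ij}:=\frac{w^*_{ij}(q)}{q_iq_j},\qquad \rho:=\kappa(0,0)\in[r/2,\,2r].$$

We need three estimates.

*The loss of $x$.* By the Cauchy–Schwarz inequality, $\sum_i(\dot q^s_i)^2/p_i\le Cr^2v$. Thus

$$K(q|p)\le\sum_i\frac{(q_i-p_i)^2}{p_i}\le C\tau^2r^2v=\frac{Cv}r .$$

By (4) and (7),

$$g\le G(x,q)+Cv. \tag{10}$$

*The near-optimality of the simplex.* By (3) and homogeneity, $G(\rho\mathbf e,q)=\sum_{i<j}q_iq_j(4\rho\kappa_{ij}-2\rho^2)$. Theorem 2(b) gives

$$G(x,q)\le\sum_{i<j}q_iq_j\big(2\sqrt2\,\kappa_{ij}\delta_{ij}-\delta_{ij}^2\big)\le2\sum_{i<j}q_iq_j\kappa_{ij}^2=G(\rho\mathbf e,q)+2\sum_{i<j}q_iq_j(\kappa_{ij}-\rho)^2 .$$

By (9), $|\kappa_{ij}-\rho|\le C(|a_i|+|a_j|)$. Hence

$$G(x,q)\le G(\rho\mathbf e,q)+Cv. \tag{11}$$

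*The loss of the simplex.* We have $G(\rho\mathbf e,q^s)=2\rho\,\Gamma(\mathbf e,q^s)-\rho^2+\rho^2\sum_i(q_i^s)^2$. By (3),

$$\frac d{ds}\Gamma(\mathbf e,q^s)=-(1+s)\,a\cdot\dot q^s=-(1+s)\sum_{i<j}w^*_{ij}(q^s)(a_i-a_j)^2\le-c\,r\,v .$$

By (8), $\max_iq^s_i\le e^{-r^2/4}$. The last bound in (9) then gives $|q_i^s-q_j^s|\le Cre^{-r^2/4}|a_i-a_j|$, so that

$$\frac d{ds}\sum_i(q_i^s)^2=2\sum_{i<j}w_{ij}^*(q^s)(a_i-a_j)(q_i^s-q_j^s)\le Cr^2e^{-r^2/4}\,v .$$

Therefore $\frac d{ds}G(\rho\mathbf e,q^s)\le-cr^2v$ for large $n$. Integrating over $[0,\tau]$ yields

$$G(\rho\mathbf e,q)\le G(\rho\mathbf e,p)-c\sqrt r\,v. \tag{12}$$

Combining (10), (11), (12) and (6), we obtain

$$g\le g+(C-c\sqrt r)\,v .$$

For $n$ larger than an absolute constant, this forces $v=0$. Then $a=0$, so $p_i=1/n$ for all $i$.

**Step 6 (conclusion):** When $p$ is uniform, the $w_{ij}^*(p)$ have a common value $w^*$. By (3), $n(n-1)w^*=\Gamma(\mathbf e,p)=\mathbb E\max_i\zeta_i$. Theorem 2(b) gives, for every $y$,

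$$G(y,p)\le\sum_{i<j}\big(2\sqrt2\,w^*|y_i-y_j|-n^{-2}|y_i-y_j|^2\big),$$

with equality for regular simplices. The right side is maximal exactly when all the distances equal $\sqrt2\,n^2w^*$. By (6), $x$ maximizes $G(\cdot,p)$, so its distances all have this value. Since $\sum_ip_ix_i=0$, it is the announced simplex.

Conversely, $E_n$ has a global minimum. By Step 1 it is a stable critical point, so it is this simplex. $\diamond$

**Remark:** Steps 1 and 6 hold for every $n$ with $2\le n\le d+1$. In that whole range, a local minimum whose cells have equal masses is the regular simplex. The size of $n$ is used only to prove that the masses are equal.

**A counter-example to uniqueness outside $F_n$:** Let $1\le k\le n-2$. Any critical $n$-tuple of $\mathcal N(0;I_k)$, placed in a $k$-dimensional subspace of $\mathbb R^d$, is critical for $E_n$. This includes the optimal quantizers of all lower dimensions, as well as the product grids of [12]. So the restriction to $F_n$ in part (a) is necessary. By part (b), all these points are unstable.

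The affine independence in Theorem 1 also describes exactly when the batch algorithm succeeds.

**Corollary 3** *Let $n_0\le n\le d+1$, and let $x^0$ have distinct components. Define*

$$x_i^{k+1}:=\mathbb E\big[\omega\mid\omega\in V_i(x^k)\big],\qquad1\le i\le n,$$

*where $V_i(x^k)$ is the $i$-th Voronoi cell of $x^k$. Then $(x^k)$ converges. Its limit is a global minimum of $E_n$ if and only if $x^0\in F_n$. In particular, this is almost surely the case when $x^0$ consists of $n$ independent examples.*

**Remark:** Two questions are left open. First, $n_0$ has not been computed, and the proof would give a very large value. We expect Theorem 1 to hold for all $n\ge2$. Second, the corollary concerns the batch algorithm. For the stochastic algorithm, Theorem 1 supplies the uniqueness of the local minimum called for in [12], but almost sure convergence is not proved here.

## 2 The remaining proofs

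**Proof of theorem 2:** **Step 1 (a strict variance bound):** Let $Y$ be a standard Gaussian vector conditioned on a closed convex set $S$ which has nonempty interior and contains no line. We claim that

$$\operatorname{Var}(u|Y)<|u|^2\qquad\text{for }u\ne0. \tag{13}$$

Take $|u|=1$. The density of $(u|Y)$ is proportional to $\varphi f$, where $f(s)$ is the Gaussian measure of the section of $S$ at height $s$. The function $f$ is ln-concave, so the variance is at most 1 by the Brascamp–Lieb inequality [2]. In dimension one, equality requires $\ln f$ to be affine on $\mathbb R$. As $f\le1$, it would then be constant. All the sections would meet a fixed ball of $u^\perp$, and $S$ would contain a line parallel to $u$. This proves (13).

**Step 2 (parts (a) and (b)):** Let $x$ be affinely independent in $\mathbb R^{n-1}$, and let $\psi$ give masses $q$ to the cells. Each face $V_i\cap V_j$ is an affine image of an orthant, so it contains no line. Let $\mathbb E_{ij}$ denote the mean under its normalized Gaussian surface measure.

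Consider the path $(x+tu,\psi+th)$, and write $u_{ij}:=u_i-u_j$ and $h_{ij}:=h_i-h_j$. Along it, the derivative of $\Psi$ is $\sum_i\int_{V_i}\big((u_i|\xi)+h_i\big)\gamma(d\xi)$. The face $V_i\cap V_j$ moves into $V_j$ with normal speed $\big((u_{ij}|\xi)+h_{ij}\big)/\delta_{ij}$. So the second derivative of $\Psi$ at $t=0$ is

$$\sum_{i<j}w_{ij}\,\mathbb E_{ij}\big[((u_{ij}|\xi)+h_{ij})^2\big].$$

On the same path $\dot D_{ij}=2(x_i-x_j|u_{ij})$ and $\ddot D_{ij}=2|u_{ij}|^2$. By (2) and the chain rule, the Hessian $Q$ of $\Psi$ in the variables $(D,\psi)$ satisfies

$$Q(\dot D,h)=\sum_{i<j}w_{ij}\Big(\mathbb E_{ij}\big[((u_{ij}|\xi)+h_{ij})^2\big]-|u_{ij}|^2\Big). \tag{14}$$

Let $N$ be the space of pairs $(u,h)$ such that $u_n=0$, $h_n=0$, and $\mathbb E_{ij}[(u_{ij}|\xi)+h_{ij}]=0$ for all $i<j$. Then

$$\dim N\ge n(n-1)-\tbinom n2=\tbinom n2 .$$

On $N$, the second moments in (14) are variances. The component of $u_{ij}$ normal to the face is $\dot\delta_{ij}$, and it contributes no variance. So (13) gives

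$$Q(\dot D,h)\le-\sum_{i<j}w_{ij}\dot\delta_{ij}^2\quad\text{on }N,\qquad\text{and}\qquad Q(\dot D,h)<0\ \text{ if moreover }u\ne0 .$$

Suppose that $(u,h)\in N$ has $\dot D=0$. Then $Q(\dot D,h)=L(h)\ge0$, which forces $u=0$ and then $h=0$. The map $(u,h)\mapsto\dot D$ is thus injective on $N$. By the dimension count, it is onto.

The Hessian of $\Gamma$ in $D$ is $\min_hQ(\dot D,h)$. Hence, for every direction $\dot D$,

$$\nabla_D^2\Gamma(\dot D,\dot D)\le-\sum_{i<j}w_{ij}\dot\delta_{ij}^2,\qquad\text{where }\dot\delta_{ij}=\frac{\dot D_{ij}}{2\delta_{ij}} . \tag{15}$$

This proves (a) in the interior of the cone, and on the whole cone by continuity.

For (b), let $\delta_{ij}$ be the distances of an arbitrary tuple, and set $\delta_{ij}(t):=(1-t)\sqrt2+t\delta_{ij}$. Then

$$\delta_{ij}(t)^2=2(1-t)^2+2\sqrt2\,t(1-t)\,\delta_{ij}+t^2\delta_{ij}^2 .$$

By Schoenberg's classical theorem, $(\delta_{ij})$ is itself an array of squared Euclidean distances. So this path stays in the interior of the cone for $0\le t<1$. Along it $\ddot D_{ij}=2\dot\delta_{ij}^2$, and (3) and (15) show that $\Gamma$ is concave in $t$. By (3), its tangent line at $t=0$ takes the value $\sqrt2\sum_{i<j} w_{ij}^*(q)\delta_{ij}$ at $t=1$. This is (b).

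**Step 3 (part (c)):** First let $x$ be affinely independent. We show that, for arbitrary offsets $\psi'$ with cell masses $q$,

$$\operatorname{Var}_q(h)\le2R\,L(h)\qquad\text{for all }h\in\mathbb R^n. \tag{16}$$

Here $M$ and $L$ refer to $\psi'$. Up to an additive constant, $h_i=(b|x_i)$ for some vector $b$. Thus $\operatorname{Var}_q(h)$ is the variance of $\partial_bM(\omega)$. Put $P_sM(y):=\mathbb E\,M(y+\sqrt s\,\omega)$ and $B_s:=\nabla^2P_sM$. Itô's isometry gives

$$\operatorname{Var}_q(h)=\int_0^1\mathbb E\,\big|B_s(\sqrt{1-s}\,\omega)\,b\big|^2\,ds .$$

Since $M$ is convex and $R$-Lipschitz, Gaussian integration by parts yields $0\le B_s\le Rs^{-1/2}I$. Therefore $|B_sb|^2\le Rs^{-1/2}(b|B_sb)$. By the semigroup property and (2),

$$\mathbb E\,\big(b\,\big|\,B_s(\sqrt{1-s}\,\omega)\,b\big)=(b|B_1(0)b)=\frac{d^2}{dt^2}\Psi(x,\psi'+th)\Big|_{t=0}=L(h).$$

Integrating in $s$ proves (16).

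By Legendre duality, the second derivative of $\Gamma(x,\cdot)$ at $q$, in a direction $\dot q$ of sum zero, is

$$-\sup_h\{2h\cdot\dot q-L(h)\}\ \ge\ -2R\sum_i\frac{\dot q_i^2}{q_i},$$

where the inequality comes from (16). So $\Gamma(x,q)+2R\sum_iq_i\ln q_i$ is convex in $q$. By (3), its tangent inequality at $p$ is exactly (c) for positive $q$.

The inequality extends to all $q$ because $\Gamma(x,\cdot)$, an infimum of affine functions, is upper semicontinuous. It extends to affinely dependent $x$ by perturbing $x$ with $\psi$ fixed, in a larger space if necessary. $\diamond$

**Proof of corollary 3:** Step 2 below is close to the nondegeneracy argument of [6]. Step 3 follows the strategy used in [17] for compactly supported densities.

Each centroid lies in the interior of its cell, so the components of $x^k$ remain distinct. Writing $p_i^k$ for the cell masses, one has the usual relations

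$$\nabla_iE_n(x^k)=2p_i^k(x_i^k-x_i^{k+1}),\qquad E_n(x^k)-E_n(x^{k+1})\ge\sum_ip_i^k|x_i^{k+1}-x_i^k|^2. \tag{17}$$

**Step 1 (the sequence is bounded):** Let $z$ be the point of a cell $V$ nearest to the origin. The divergence theorem and the convexity of $V$ give $\mathbb E[(\omega-z|\omega)\mid\omega\in V]\le d$. Moreover $(\xi-z|z)\ge0$ on $V$. Hence $\mathbb E[|\omega-z|^2\mid\omega\in V]\le d$, and

$$|x_i^{k+1}|\le\operatorname{dist}\big(0,V_i(x^k)\big)+\sqrt d\le|x_i^k|+\sqrt d. \tag{18}$$

If the sequence is unbounded, choose times $k_l$ at which $\max_i|x_i^k|$ reaches record values $R_l\to\infty$. Along a subsequence, $x^{k_l-n+j}/R_l\to y^j$ for $0\le j\le n$. By (18), $|y_i^{j+1}|\le|y_i^j|\le1$. So the sets $I_j:=\{i:|y_i^j|=1\}$ are nested and decreasing, and $I_n\ne\emptyset$.

Let $j<n$ and $i\in I_j$. For small $\theta>0$, the point $(1-\theta)y_i^j$ is strictly closer to $y_i^j$ than to any different point of $y^j$. Hence, for infinitely many $l$, the point $(1-\theta)R_l\,y_i^j$ belongs at time $k_l-n+j$ to the cell of a fixed index $i'\in I_j$. By (18), $i'\notin I_{j+1}$. All $n$ inclusions are therefore strict, which contradicts $I_n\ne\emptyset$.

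**Step 2 (the components stay apart):** Suppose that along a convergent subsequence two or more components have the same limit. The cells of all the components with this limit cover a fixed ball. So one of them, with index $i$ say, has mass bounded below along a further subsequence.

This cell lies in a half-space whose boundary is the bisector of $x_i^k$ and of another such component. The distance from $x_i^k$ to this boundary tends to 0. The distance from the centroid $x_i^{k+1}$ to it stays bounded below, because the mass does. This contradicts (17), whose right side is summable.

Thus $(x^k)$ stays in a compact set $\mathcal K$ of tuples with distinct components. On $\mathcal K$ the masses are bounded below.

**Step 3 (the sequence converges):** We use two published results.

- By [19], there is an o-minimal expansion of the real field with the following property. If $f$ is $C^1$ on a connected definable open set $U$, and $\partial_jf=f_j(\cdot,f)$ with each $f_j$ definable and $C^1$ on $U\times\mathbb R$, then $f$ is definable.
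- By [11], if $f$ is definable and $C^1$ near a compact set and $f_\infty\in\mathbb R$, there is a continuous concave increasing function $\Theta$ with $\Theta(0)=0$ such that $\Theta'(f-f_\infty)\,|\nabla f|\ge1$ on that set, wherever $f-f_\infty$ is positive and small enough.

The probability that a nondegenerate $\mathcal N(0;\Sigma)$ vector lies coordinatewise below $b$ is a definable function of $(\Sigma,b)$. This follows by induction on the dimension. Its derivatives in $b$ are Gaussian densities multiplied by such probabilities in one dimension less. Its derivatives in $\Sigma$ are constant multiples of second derivatives in $b$.

Hence, for $x\in F_n$, the masses $\gamma(V_i)$ are definable in $(x,\psi)$. By (2) so are the $w_{ij}$, and by (1) so is $\Psi=\sum_{i<j} w_{ij}D_{ij}+\sum_i\gamma(V_i)\psi_i$. Since $F_n$ is dense and $E_n$ is continuous, $E_n$ is definable.

Let $\Delta_k:=E_n(x^k)-\lim_l E_n(x^l)$. If some $\Delta_k$ vanishes, the sequence is eventually constant by (17). Otherwise, for large $k$, (17) and the concavity of $\Theta$ give

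$$\Theta(\Delta_k)-\Theta(\Delta_{k+1})\ge\frac{\Delta_k-\Delta_{k+1}}{|\nabla E_n(x^k)|}\ge c'\,|x^{k+1}-x^k|,$$

where $c'>0$ depends on $\mathcal K$. So the sequence has finite length. It converges to a critical point $x^\infty$, with masses $p$.

**Step 4 (identification of the limit):** By (1), $x^{k+1}=T_kx^k$, where $T_k$ acts on each coordinate by

$$(T_kh)_i:=\frac1{p_i^k}\sum_{j\ne i}w_{ij}(x^k)(h_i-h_j).$$

If $x^0\notin F_n$, all later iterates lie in the span of the differences $x_i^0-x_j^0$. This space has dimension at most $n-2$, so $x^\infty\notin F_n$. By Theorem 1, $x^\infty$ is not a minimum.

Now let $x^0\in F_n$, and regard $T_k$ as an operator on $W:=\mathbb R^n/\mathbb R\mathbf 1$. A tuple is affinely independent exactly when its coordinate vectors span $W$. When $x^k\in F_n$, all the $w_{ij}(x^k)$ are positive and $T_k$ is invertible on $W$. By induction, every $x^k$ lies in $F_n$ and every $T_k$ is invertible. Since $(x^k)$ is bounded, the products $T_k\cdots T_{k_0}$ are bounded in $k$ for every fixed $k_0$.

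By continuity $T_k\to T_\infty$. The operator $T_\infty$ is self-adjoint and nonnegative for the scalar product $\operatorname{Var}_p$, and its quadratic form is $L$. Suppose that $x^\infty$ is not stable. Then the largest eigenvalue $\Lambda$ of $T_\infty$ exceeds 1.

Split $h=h^++h^-$ along the corresponding eigenspace and its orthogonal complement. For all large $k$, the operator $T_k$ preserves the cone $\{|h^-|\le|h^+|\}$, and on this cone it multiplies $|h^+|$ by at least $(1+\Lambda)/2$. The products are then unbounded, a contradiction.

So $x^\infty$ is stable. By the proof of Theorem 1, it is an orthogonal image of $x^*$. $\diamond$

## References

[1] O. Brandière, M. Duflo (1996). Les algorithmes stochastiques contournent-ils les pièges?, *Ann. Inst. H. Poincaré Probab. Statist.*, **32**, 395-427.

[2] H.J. Brascamp, E.H. Lieb (1976). On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, *J. Funct. Anal.*, **22**, 366-389.

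[3] H.-B. Chen, F.-H. Ho, V. Issa (2026). Free energy of non-convex vector spin glasses, arXiv:2610.18744.

[4] A. Delalande, Q. Mérigot (2023). Quantitative stability of optimal transport maps under variations of the target measure, *Duke Math. J.*, **172**.

[5] A. Ehrhard (1983). Symétrisation dans l'espace de Gauss, *Math. Scand.*, **53**, 281-301.

[6] M. Emelianenko, L. Ju, A. Rand (2008). Nondegeneracy and weak global convergence of the Lloyd algorithm in $\mathbb R^d$, *SIAM J. Numer. Anal.*, **46**, 1423-1441.

[7] Y. Gou, C. Long (2026). Sixteen-point quantizers of the standard Gaussian: symmetric codes and certified bounds, arXiv:2612.26563.

[8] R.M. Gray, E.D. Karnin (1982). Multiple local optima in vector quantizers, *IEEE Trans. Inform. Theory*, **28**, 256-261.

[9] M. Journée, F. Bach, P.-A. Absil, R. Sepulchre (2010). Low-rank optimization on the cone of positive semidefinite matrices, *SIAM J. Optim.*, **20**, 2327-2351.

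[10] J.C. Kieffer (1983). Uniqueness of locally optimal quantizer for log-concave density and convex error weighting function, *IEEE Trans. Inform. Theory*, **29**, 42-47.

[11] K. Kurdyka (1998). On gradients of functions definable in o-minimal structures, *Ann. Inst. Fourier*, **48**, 769-783.

[12] D. Lamberton, G. Pagès (1996). On the critical points of the 1-dimensional Competitive Learning Vector Quantization algorithm, *Proceedings of the ESANN'96*, D-Facto, 97-102.

[13] E. Milman, J. Neeman (2022). The Gaussian double-bubble and multi-bubble conjectures, *Ann. of Math.*, **195**, 89-206.

[14] E. Milman, B. Xu (2025). Standard bubbles (and other Möbius-flat partitions) on model spaces are stable, preprint.

[15] A. Mulgund (2026). Stochastic domination of Gaussian maxima: a resolution of the Weak Simplex Conjecture, arXiv:2607.14087.

[16] G. Paouris, P. Valettas (2018). A Gaussian small deviation inequality for convex functions, *Ann. Probab.*, **46**, 1441-1454.

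[17] L. Portales, E. Cazelles, E. Pauwels (2024). On the sequential convergence of Lloyd's algorithms, preprint.

[18] W. Qian, Y. Zhang, Y. Chen (2020). Structures of spurious local minima in $k$-means, arXiv:2002.06694.

[19] P. Speissegger (1999). The Pfaffian closure of an o-minimal structure, *J. Reine Angew. Math.*, **508**, 189-211.

[20] T. Tarpey (1998). Self-consistent patterns for symmetric multivariate distributions, *J. Classification*, **15**, 57-79.

[21] A.V. Trushkin (1982). Sufficient conditions for uniqueness of a locally optimal quantizer for a class of convex error weighting functions, *IEEE Trans. Inform. Theory*, **28**, 187-198.
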